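# Exact Error Exponents for the Smoothness of a Random Signal in Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A signal with independent $\mathcal N(0,i^{-(2\beta+1)})$ coefficients is observed in Gaussian white noise of variance $1/n$. For the marginal likelihood estimator of $\beta$ on a fine grid, we find the exact exponent of the probability that the error exceeds a bounded threshold of larger order than $1/\log n$. We also find the best exponent available to consistent estimators and attain it for all $\beta$ at once. Marginal likelihood falls short of it for every $\beta>0$. For $\beta=1/2$ the ratio of the two exponents is $2\phi^{-5/2}\approx0.60$, where $\phi$ is the golden ratio. Finally, we prove a sharp trade-off between overestimation and underestimation. It shows that no consistent estimator is optimal for both errors at all parameter values, even in the power of $n$ in the exponent.

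## 1. INTRODUCTION

Let the data be
$$X_i=\theta_i+n^{-1/2}\xi_i,\qquad i\in\mathbb N,\tag{1}$$
where all the variables $\theta_i,\xi_i$ are independent and
$$\xi_i\sim\mathcal N(0,1),\qquad \theta_i\sim\mathcal N(0,i^{-(2\beta+1)}).\tag{2}$$
The smoothness $\beta>0$ is unknown, and $n\to\infty$.

For a known $\beta$, the best filter is the Wiener filter $\widehat\theta_i(\beta)=nX_i/(n+i^{2\beta+1})$. It keeps about
$$N_\beta=n^{1/(2\beta+1)}$$
coordinates, and its Bayesian $\ell_2$-risk is of order $N_\beta/n$. Belitser and Enikeeva [1] replaced $\beta$ by the maximizer $\widehat\beta$ of the marginal likelihood over a grid and showed that the risk is asymptotically unchanged. Their key tool is an exponential bound on the error probability of $\widehat\beta$ [1, Lemma 2], whose exponent is $o(N_\beta)$. They also singled out the estimation of $\beta$ as an unusual parametric problem of independent interest.

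We determine how far this bound can be improved, both for $\widehat\beta$ and for arbitrary consistent estimators. We study errors of larger order than $1/\log n$. These are the errors that change the order of the number of coordinates kept by the filter. There are three findings.

First, for a grid of mesh $o(1/\log n)$ and at most polynomial size, $\widehat\beta$ overestimates $\beta$ by any fixed amount with probability $\exp\{-(A(\beta)+o(1))N_\beta\}$. It falls below a fixed $\alpha\in(0,\beta)$ with probability $\exp\{-(F(\alpha)+o(1))N_\alpha\}$. Both constants are maxima of explicit functions of two variables. The second changes its form at $\alpha=1/2$, the smoothness of Brownian motion.

Second, the best constant that a consistent estimator can have in place of $A(\beta)$ is
$$D(\beta)=\frac{\pi\beta}{(2\beta+1)\sin(\pi/(2\beta+1))},\tag{3}$$
and $A(\beta)<D(\beta)$ for every $\beta$. A correction of $\widehat\beta$ on an exponentially rare event attains $D(\beta)$ for all $\beta$ and preserves the asymptotic risk of the filter.

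Third, the exponent of underestimation can be raised by a power of $n$, but only by losing a power of $n$ in the exponent of overestimation. We find this trade-off with its exact constant.

Most earlier work on the choice of $\beta$ concerns a nonrandom signal. Error bounds for the selected smoothness appear in [2, 3]. The papers [4–6] locate the marginal likelihood estimator with probability tending to one. Pointwise adaptive filtering of a Gaussian signal is treated in [7]. To our knowledge, exact error exponents have not been found in this model.

Bounding the error exponent of a consistent estimator by a Kullback–Leibler divergence is Bahadur's idea [8]. For i.i.d. samples, maximum likelihood is known to be able to miss this bound in curved families [9]. In Markov order estimation, the analogous bound for choosing too simple a model is attainable [10]. The upper bound on the probability in our Theorem 1 is an optimized form of [1, Lemma 1]; we prove that it is exact by the sign-change argument of Karlin and Novikoff [11]. Theorem 4 uses the tilting method of Hoeffding [12] and Blahut [13]. The correction of $\widehat\beta$ has the form of Lepskii's rule [14].

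## 2. MAIN RESULTS

### 2.1. Statement of the Problem and Notation

Put $Y_i=\sqrt nX_i$ and, for $b>0$,
$$s_i(b)=(N_b/i)^{2b+1},\quad g_i(b)=\frac1{1+s_i(b)},\quad h_i(b)=1-g_i(b),\quad L(b)=\sum_i\log(1+s_i(b)).$$
Note that $h_i(b)\le\min\{1,N_b/i\}$ and
$$\log\frac{N_a}{N_b}=\frac{2(b-a)\log n}{(2a+1)(2b+1)}.\tag{4}$$
Let $\mathbf P_b$ be the law of the data when the smoothness is $b$. Under this law $Y_i=g_i(b)^{-1/2}Z_i$, where the $Z_i$ are independent $\mathcal N(0,1)$ variables. The log-likelihood relative to pure noise is
$$\ell(b)=\frac12\sum_ih_i(b)Y_i^2-\frac12L(b).$$
An estimator is *consistent* if it converges to $b$ in $\mathbf P_b$-probability for every $b>0$.

For $a<b$, the difference $\ell(a)-\ell(b)$ is nondecreasing in each $Y_i^2$. Hence $\mathbf P_\beta\{\ell(a)-\ell(b)\ge z\}$ is nonincreasing in $\beta$, and $\mathbf P_\beta\{\ell(b)-\ell(a)\ge z\}$ is nondecreasing in $\beta$. We call this property *monotonicity*.

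Let $K$ denote the Kullback–Leibler divergence. For any event $\Omega$, the data processing inequality gives
$$\mathbf Q(\Omega)\log\frac1{\mathbf P(\Omega)}\le K(\mathbf Q,\mathbf P)+\log2.\tag{5}$$
Put $\psi(x)=x-1-\log x$. If the $Y_i$ are independent $\mathcal N(0,v_i)$ under $\mathbf Q$, then
$$K(\mathbf Q,\mathbf P_\beta)=\frac12\sum_i\psi(v_ig_i(\beta))\le\frac12\sum_i\psi(v_i)+\frac12L(\beta).\tag{6}$$

For an exponent $p=2\gamma+1$, with $\gamma$ specified each time, define
$$H_t(u)=\frac{t^p}{t^p+u^p},\quad G_t=1-H_t,\quad H=H_1,\quad G=G_1,\quad c=c(\gamma)=\frac{\pi}{p\sin(\pi/p)}.$$
Unless stated otherwise, integrals are over $u\in(0,\infty)$. The beta integral and the identity $t\,\partial_tH_t=pH_tG_t$ give
$$\int H_t=ct,\qquad\int H_tG_t=\frac{ct}p,\qquad\int\log\bigl(1+(t/u)^p\bigr)=pct.\tag{7}$$
In particular, $D(\gamma)=\frac12\int\psi(G)=(p-1)c/2$.

We pass from sums to integrals by setting $i=\lceil uN\rceil$ for the relevant scale $N$. Except where Fatou's lemma is named, this is justified by dominated convergence. The majorant is of order $1+|\log u|$ near zero and $u^{-1-\varepsilon}$ at infinity.

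The first result bounds each of the two errors separately. For $0<\alpha<\beta$, $p=2\alpha+1$, and $q=2\beta+1$, put
$$B(\alpha,\beta)=\frac12\int\frac{u^{q-p}}{1+u^q}=\frac{\pi}{2q\sin(2\pi\alpha/q)}.$$

**Proposition 1.** *Let $0<\alpha<\beta$, and let $\Omega_n$ be events. If $\mathbf P_\beta(\Omega_n)\to1$, then*
$$-\log\mathbf P_\alpha(\Omega_n)\le(D(\alpha)+o(1))N_\alpha .$$
*If $\mathbf P_\alpha(\Omega_n)\to0$, then*
$$-\log\mathbf P_\beta(\Omega_n^c)\le(B(\alpha,\beta)+o(1))\,nN_\beta^{-2\alpha}.$$

**Proof.** For $a<b$ we have $\psi(g_i(a)/g_i(b))\le\psi(g_i(a))$. Therefore,
$$K(\mathbf P_{b_n},\mathbf P_{a_n})=(D(\alpha)+o(1))N_\alpha\quad\text{if } N_{a_n}/N_\alpha\to1\text{ and }N_{b_n}/N_\alpha\to0.\tag{8}$$
Since $\psi(x)\le x-1$ for $x\ge1$, we also have
$$K(\mathbf P_\alpha,\mathbf P_\beta)\le\frac12\sum_is_i(\alpha)g_i(\beta)=(B(\alpha,\beta)+o(1))\,nN_\beta^{-2\alpha}.$$
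Both statements now follow from (5). △

### 2.2. Empirical Bayes Approach and Two Alternatives

We work throughout under the following version of the grid condition of [1].

**Condition S.** The set $S_n\subset(0,\infty)$ is finite, $\log|S_n|=O(\log n)$, and $\operatorname{dist}(b,S_n)=o(1/\log n)$ uniformly over $b$ in compact subsets of $(0,\infty)$.

The grid of [1, Remark 2] satisfies this condition. We write $b^-\le b<b^+$ for the grid points adjacent to $b$. By (4), $N_{b^\pm}/N_b\to1$ uniformly on compact sets. The marginal likelihood estimator is
$$\widehat\beta=\arg\max_{b\in S_n}\ell(b).$$

Its error exponents involve two constants. With $p=2\beta+1$, put
$$A(\beta)=\frac12\max_{\lambda,t>0}J(\lambda,t),\qquad J(\lambda,t)=\int\log\Bigl(1+\frac{\lambda H_t}G\Bigr)-\lambda pct.\tag{9}$$
With $p=2\alpha+1$, put
$$F(\alpha)=\frac12\max_{\lambda,\mu}\widetilde J(\lambda,\mu),\qquad\widetilde J(\lambda,\mu)=c(p\lambda+\mu)+\int\log(1-\lambda H-\mu HG),\tag{10}$$
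where the maximum is over $\lambda,\mu\ge0$ such that $\lambda H+\mu HG\le1$. By Lemmas 3 and 4, both maxima are attained and positive.

**Proposition 2.** *For every $\beta>0$, with $\phi=(1+\sqrt5)/2$,*
$$(2\beta+1)^{-1/(2\beta)}\le\frac{A(\beta)}{D(\beta)}<1,\qquad\frac{A(1/2)}{D(1/2)}=2\phi^{-5/2}.$$
*For every $\alpha>0$,*
$$F(\alpha)\ge2c(\alpha)\Bigl[(\alpha+1)\cos\frac{\pi}{2\alpha+2}-\alpha\Bigr],$$
*with equality if and only if $\alpha\le1/2$.*

**Proof.** The inequality $\log(G+\lambda H_t)\le G+\lambda H_t-1$ yields
$$J(\lambda,t)\le2D(\beta)(1-\lambda t).\tag{11}$$
Since the maximum in (9) is attained, $A<D$. Maximizing $J(\lambda,1)=pc(\lambda^{1/p}-\lambda)$ gives the lower bound on $A/D$.

For $p=2$, use $\int\log(1+xu^{-2}+yu^{-4})=\pi(x+2\sqrt y)^{1/2}$ for $x,y\ge0$. It gives
$$J(\lambda,t)/\pi=\bigl((1+\lambda)t^2+2t\sqrt\lambda\bigr)^{1/2}-(1+\lambda)t.$$
The maximum over $t$ equals $\sqrt\lambda-\lambda/\sqrt{1+\lambda}$. This expression is largest when $\lambda^2+\lambda=1$, and its value there is $\phi^{-5/2}$. Finally, $D(1/2)=\pi/4$.

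Now let $p=2\alpha+1$, $\omega=\pi p/(p+1)$, $\mu_0=2-2\cos\omega$, and $w=u^p$. Then
$$1-\mu_0HG=\frac{w^2+2w\cos\omega+1}{(1+w)^2}.$$
Apply the standard formula
$$\int_0^\infty\frac{w^{z-1}\,dw}{w^2+2w\cos\omega+1}=\frac{\pi\sin((1-z)\omega)}{\sin(\pi z)\sin\omega}$$
with $z=1/p$ and $z=1+1/p$. At the point $(0,\mu_0)$ we obtain
$$\partial_\mu\widetilde J=0,\qquad\partial_\lambda\widetilde J=c\Bigl[p-1-2\cos\frac\pi{p+1}\Bigr].$$
The bracket is strictly convex in $p\ge1$ and vanishes at $p=1$ and $p=2$. Since $\widetilde J$ is concave, $(0,\mu_0)$ is a maximizer exactly when $p\le2$.

The last identity in (7) extends analytically to $\int\log(1+ru^{-p})=pcr^{1/p}$ for $r\notin(-\infty,0]$. Taking $r=e^{\pm\mathrm i\omega}$, we get
$$\widetilde J(0,\mu_0)=c\mu_0+2pc\bigl(\cos(\omega/p)-1\bigr)=2c\Bigl[(p+1)\cos\frac\pi{p+1}-(p-1)\Bigr].\quad\triangle$$

We shall compare $\widehat\beta$ with two other estimators.

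*The corrected estimator.* Say that $b\in S_n$ is *retained* if
$$\ell(a)-\ell(b)\le-K(\mathbf P_b,\mathbf P_a)+\sqrt{N_aN_b}\quad\text{for all }a\in S_n,\ a<b.\tag{12}$$
Thus, $b$ must beat each rougher value by almost the margin expected under $\mathbf P_b$. The smallest grid point is always retained. Let $\bar\beta$ be the largest retained point, and put
$$\widetilde\beta=\min\{\widehat\beta,\ \bar\beta+1/\log n\}.$$

*An estimator protected against underestimation.* Fix $\rho\in(0,1)$. Say that $a\in S_n$ is *rejected* if, for some $b\in S_n$ with $b>a$, the Neyman–Pearson test of $\mathbf P_a$ against $\mathbf P_b$ at level $|S_n|^{-1}\exp(-N_a^\rho)$ rejects. Let $\check\beta_\rho$ be the largest $a\in S_n$ such that all grid points not exceeding $a$ are rejected. If there is no such point, put $\check\beta_\rho=\min S_n$.

The Bayesian risk of a filter $\theta^*$ is $R_\beta(\theta^*)=\mathbf E_\beta\|\theta^*-\theta\|^2$. The Wiener filter has risk $n^{-1}\sum_ih_i(\beta)\sim c(\beta)N_\beta/n$. Moreover,
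$$\sup_{b>0}\|\widehat\theta(b)-\theta\|^2\le2\|\theta\|^2+\frac2n\sum_i\min\{1,n/i\}^2\xi_i^2,\tag{13}$$
and the second moment of the right-hand side is bounded in $n$. Hence an event of probability $O(\exp(-n^\varepsilon))$, $\varepsilon>0$, contributes $o(1/n)$ to the risk of any plug-in filter.

### 2.3. Main Results

**Theorem 1.** *Let Condition S hold and $\beta>0$. Let $\delta_n>0$ be bounded, with $\delta_n\log n\to\infty$. Then*
$$-\log\mathbf P_\beta\{|\widehat\beta-\beta|>\delta_n\}\sim-\log\mathbf P_\beta\{\widehat\beta>\beta+\delta_n\}\sim A(\beta)\,n^{1/(2\beta+1)}.$$

**Proof.** Put $N=N_\beta$ and $p=2\beta+1$. By (4) and Lemma 1, $N^{-1}\log\mathbf P_\beta\{\widehat\beta<\beta-\delta_n\}\to-\infty$. It therefore suffices to treat overestimation.

*Upper bound on the probability.* Let $(\lambda,t)$ maximize $J$. Put $b=\beta+\delta_n$, so that $N_b/N\to0$. Choose $a=a_n\in S_n$ with $N_a/N\to t$; then $a<b$ for large $n$.

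If $\widehat\beta>b$, then $\ell(\widehat\beta)\ge\ell(a)$ and $h_i(\widehat\beta)\le h_i(b)$. Consequently,
$$\sum_i(h_i(a)-h_i(b))Y_i^2\le L(a).$$
The exponential Markov inequality and Fatou's lemma give
$$-2\log\mathbf P_\beta\{\widehat\beta>b\}\ge\sum_i\log\Bigl(1+\lambda\frac{h_i(a)-h_i(b)}{g_i(\beta)}\Bigr)-\lambda L(a)\ge(2A(\beta)-o(1))N.$$

*Lower bound on the probability.* Take $v$ from Lemma 3 and put $v_\varepsilon=(1-\varepsilon)v+\varepsilon$, where $0<\varepsilon<1$. With $\Phi$ defined in (19),
$$v_\varepsilon(0)<p,\qquad\Phi_{v_\varepsilon}(\tau)\le-\varepsilon(p-1)c\tau\quad\text{for all }\tau>0.$$
Let $\mathbf Q_n$ and $m(b)$ be as in Lemma 2 for the profile $v_\varepsilon$, and let $\delta=\sup_n\delta_n$.

Every sequence $b_n\in(0,\beta+\delta]$ has a subsequence covered by one of the three cases of Lemma 2. Hence there is $\kappa>0$ such that, for large $n$, we have $m(b)\le-\kappa N_b$ for all $b\in(0,\beta+\delta]$. By (20), with $\mathbf Q_n$-probability tending to one,
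$$\sup_{0<b\le\beta+\delta}2\ell(b)\le-\frac\kappa2N_{\beta+\delta},\qquad\inf_{b\ge\beta+2\delta}2\ell(b)\ge-L(\beta+2\delta)=-o(N_{\beta+\delta}).\tag{14}$$
Thus $\mathbf Q_n\{\widehat\beta>\beta+\delta\}\to1$. By (6) and the convexity of $\psi$,
$$\frac{K(\mathbf Q_n,\mathbf P_\beta)}N\to\frac12\int\psi(Gv_\varepsilon)\le(1-\varepsilon)A(\beta)+\varepsilon D(\beta).$$
Apply (5) and let $\varepsilon\to0$. △

*Remark 1.* Relation (14) does not involve the grid. It shows that, for any fixed prior on $\beta$ with unbounded support, the posterior mass of $(0,\beta+\delta]$ tends to zero in $\mathbf Q_n$-probability. So the overestimation exponent of the posterior median is also at most $(A(\beta)+o(1))N_\beta$.

**Theorem 2.** *Let Condition S hold and $0<\alpha<\beta$. Then*
$$-\log\mathbf P_\beta\{\widehat\beta\le\alpha\}\sim F(\alpha)\,n^{1/(2\alpha+1)}.$$

**Proof.** Put $N=N_\alpha$ and $p=2\alpha+1$. Take $\lambda$, $\mu$, and $v$ from Lemma 4.

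*Upper bound on the probability.* By Lemma 1, the event $\{N_{\widehat\beta}\ge TN\}$ is negligible if the constant $T$ is large. Since $\log|S_n|=o(N)$, it suffices to bound $\mathbf P_\beta\{\widehat\beta=b\}$ for an arbitrary sequence $b=b_n\in S_n$ with $N\le N_b\le TN$.

Fix $r\in(0,1)$, choose $a\in S_n$ with $N_a/N_b\to r$, and put $\mu'=\mu/(1-r^p)$. Then $b<a$ for large $n$, and both tend to $\alpha$. On $\{\widehat\beta=b\}$,
$$\lambda(\ell(b)-\ell(\beta^-))+\mu'(\ell(b)-\ell(a))\ge0.$$
Put
$$k_i=\frac{\lambda(g_i(\beta^-)-g_i(b))+\mu'(g_i(a)-g_i(b))}{g_i(\beta)}.$$
If $\sup_ik_i<1$, the exponential Markov inequality gives
$$-2\log\mathbf P_\beta\{\widehat\beta=b\}\ge\lambda(L(b)-L(\beta^-))+\mu'(L(b)-L(a))+\sum_i\log(1-k_i).\tag{15}$$

Since $g_i(\beta^-)\le g_i(\beta)\le1$,
$$0\le k_i\le\lambda h_i(b)+\mu'(h_i(b)-h_i(a))+\mu'e_i,\qquad e_i=(g_i(a)-g_i(b))s_i(\beta).$$
From $g_i(b)\ge i^{-2(a-b)}g_i(a)$ we obtain
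$$e_i\le\min\{1,\,2(a-b)\log i\}\cdot\min\{i^{-2(\beta-a)},\,s_i(\beta)\}.$$
Hence $\sup_ie_i\to0$. Splitting the sum at $i=N$ shows that $\sum_ie_i=o(N)$.

Because $H-H_r=(1-r^p)HG_r$, the other two terms in the bound on $k_i$ add up to $(\lambda H+\mu HG_r)(i/N_b)+o(1)$, uniformly in $i$. By Lemma 4, this function stays below a constant less than one when $r$ is close to one. So (15) applies, and its right-hand side is at least
$$N_b\Bigl[\lambda pc+\mu pc\frac{1-r}{1-r^p}+\int\log(1-\lambda H-\mu HG_r)-o(1)\Bigr].$$
The limit of the bracket tends to $2F(\alpha)>0$ as $r\uparrow1$, and $N_b\ge N$.

*Lower bound on the probability.* Put $v_\varepsilon=v+\varepsilon H$ and $\Phi=\Phi_{v_\varepsilon}$. By Lemma 4, $\Phi(1)=\max_{[0,1]}\Phi$ and $\Phi'(1)>0$. Thus $\Phi(\tau_1)>\Phi(1)\ge0$ for some $\tau_1>1$. Choose $a\in S_n$ with $N_a/N\to\tau_1$.

Let $\mathbf Q_n$ correspond to the profile $v_\varepsilon$. By Lemma 2, under $\mathbf Q_n$,
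$$\sup_{b\ge\alpha}\frac{2\ell(b)}N\le\Phi(1)+o_P(1),\qquad\frac{2\ell(a)}N=\Phi(\tau_1)+o_P(1).$$
Hence $\mathbf Q_n\{\widehat\beta<\alpha\}\to1$. Since $L(\beta)=o(N)$, inequality (6) gives
$$K(\mathbf Q_n,\mathbf P_\beta)\le N\Bigl(\frac12\int\psi(v_\varepsilon)+o(1)\Bigr).$$
Apply (5) and let $\varepsilon\to0$. △

**Theorem 3.** *Let $\beta$ and $\delta_n$ be as in Theorem 1. Every consistent estimator $\beta^*$ satisfies*
$$-\log\mathbf P_\beta\{\beta^*>\beta+\delta_n\}\le(D(\beta)+o(1))\,n^{1/(2\beta+1)}.$$
*Under Condition S, the estimator $\widetilde\beta$ attains this bound:*
$$-\log\mathbf P_\beta\{|\widetilde\beta-\beta|>\delta_n\}\sim D(\beta)\,n^{1/(2\beta+1)}.$$
*Moreover, $\mathbf P_\beta\{\widetilde\beta\ne\widehat\beta\}\le e^{-\kappa N_\beta}$ for some $\kappa=\kappa(\beta)>0$ and all large $n$, and*
$$R_\beta(\widehat\theta(\widetilde\beta))=R_\beta(\widehat\theta(\widehat\beta))+o(1/n).$$

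**Proof.** The first statement is Proposition 1 for the pair $\beta<\beta+2\sup_n\delta_n$.

Let $a<b$. Under $\mathbf P_b$,
$$\ell(a)-\ell(b)+K(\mathbf P_b,\mathbf P_a)=\frac12\sum_ik_i(Z_i^2-1),\qquad k_i=1-\frac{g_i(a)}{g_i(b)}\in[0,h_i(a)].$$
Here $\sum_ik_i^2\le2N_a$. So the logarithm of the moment generating function of this variable at $x\in[0,1/2]$ is at most $x^2N_a$. Taking $x=\frac12\sqrt{N_b/N_a}$, we see that each inequality in (12) fails with $\mathbf P_b$-probability at most $e^{-N_b/4}$. By monotonicity,
$$\mathbf P_\beta\{\bar\beta<b\}\le|S_n|e^{-N_b/4}\qquad\text{for }b\in S_n,\ b\le\beta.\tag{16}$$

If $\widetilde\beta\ne\widehat\beta$, then either $\bar\beta<\beta^-$ or $\widehat\beta>\beta^-+1/\log n$. Thus (16), Lemma 1, and (13) prove the last two statements of the theorem.

Apply (16) with $b=(\beta-\min\{\delta_n,\beta/2\})^+$, for which $N_b/N_\beta\to\infty$. Together with Lemma 1, this gives
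$$N_\beta^{-1}\log\mathbf P_\beta\{\widetilde\beta<\beta-\delta_n\}\to-\infty.$$

Finally, suppose that $\widetilde\beta>\beta+\delta_n$. Then some $b>\beta+\delta_n-1/\log n$ is retained. Uniformly over such $b$ we have $N_b=o(N_\beta)$, so (8) and (12) imply
$$\ell(b)-\ell(\beta^+)\ge(D(\beta)-o(1))N_\beta .$$
By monotonicity and the Markov inequality under $\mathbf P_{\beta^+}$, we have $\mathbf P_\beta\{\ell(b)-\ell(\beta^+)\ge z\}\le e^{-z}$. A union bound over $b$ completes the proof. △

For underestimation, Proposition 1 allows an exponent of order $nN_\beta^{-2\alpha}$. This exceeds the order $N_\alpha=nN_\alpha^{-2\alpha}$ in Theorem 2 by a power of $n$. The next theorem gives the price of closing the gap. Put
$$C(\alpha)=\frac{D(\alpha)^{2\alpha+1}}{2\alpha}=\frac{c(\alpha)}2D(\alpha)^{2\alpha}.$$

**Theorem 4.** *Let $0<\alpha\le\gamma<\beta$. For an estimator $\beta^*$, put*
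$$V_n=-\log\mathbf P_\alpha\{\beta^*>\gamma\},\qquad U_n=-\log\mathbf P_\beta\{\beta^*\le\gamma\}.$$

*(a) If $V_n\to\infty$ and $U_n\to\infty$, then*
$$U_n\le(1+o(1))\,n\min\bigl\{B(\alpha,\beta)N_\beta^{-2\alpha},\ C(\alpha)V_n^{-2\alpha}\bigr\}.$$

*(b) Let Condition S hold, $\rho\in(0,1)$, $\beta^*=\check\beta_\rho$, and $\gamma=\alpha$. For all $\alpha<\beta$ with $\rho(2\beta+1)\ne2\alpha+1$,*
$$V_n\ge(1-o(1))N_\alpha^\rho,\qquad U_n\sim n\min\bigl\{B(\alpha,\beta)N_\beta^{-2\alpha},\ C(\alpha)N_\alpha^{-2\alpha\rho}\bigr\}.$$
*The estimator $\check\beta_\rho$ is consistent, and $R_\beta(\widehat\theta(\check\beta_\rho))\sim R_\beta(\widehat\theta(\beta))$ for every $\beta>0$.*

*Remark 2.* Suppose that a consistent estimator has the best power of $n$ for overestimation, that is, $V_n\ge N_\alpha n^{-o(1)}$ for all $\alpha<\gamma$. Letting $\alpha\uparrow\gamma$ in (a) gives $U_n\le N_\gamma n^{o(1)}$. Thus the power in Theorem 2 cannot be raised while keeping the power in Theorem 1. By (b), the larger order $nN_\beta^{-2\gamma}$ is attained by $\check\beta_\rho$ when $\rho$ is small.

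**Proof.** (a) Let $\Omega_n=\{\beta^*>\gamma\}$, $p=2\alpha+1$, and $D=D(\alpha)$. Proposition 1 gives the first bound in the minimum, and also $V_n\le(D+o(1))N_\alpha$.

Fix $\varepsilon>0$ and put
$$k=\frac{V_n}{(1+\varepsilon)D},\qquad\lambda=\frac{k^p}n,\qquad v_i=\frac{1+s_i(\alpha)}{1+\lambda s_i(\alpha)}.$$
Then $k\to\infty$, and $\lambda\le1$ for large $n$. Let the $Y_i$ be independent $\mathcal N(0,v_i)$ under $\mathbf Q_n$. Under this law,
$$\log\frac{d\mathbf Q_n}{d\mathbf P_\alpha}=\frac12\sum_i\Bigl[\log\bigl(1+(k/i)^p\bigr)-H(i/k)Z_i^2\Bigr].$$
This variable has mean $(D+o(1))k$ and variance $O(k)$. Therefore,
$$\mathbf Q_n(\Omega_n)\le o(1)+\exp\{(1+\varepsilon/2)Dk-V_n\}\to0.$$
Since $0\le v_i-1\le\lambda^{-1}H(i/k)$, inequality (6) gives
$$K(\mathbf Q_n,\mathbf P_\beta)\le\frac c2\,nk^{-2\alpha}+O(N_\beta).$$
The last term is negligible because $nk^{-2\alpha}\ge N_\alpha$. Apply (5) to $\Omega_n^c$ and let $\varepsilon\to0$.

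(b) For large $n$, the event $\check\beta_\rho>\alpha$ implies that $\alpha^+$ is rejected. By monotonicity, its $\mathbf P_\alpha$-probability is at most $\exp(-N_{\alpha^+}^\rho)$. This proves the bound on $V_n$ for every $\alpha>0$. In view of (a), only a lower bound on $U_n$ is needed.

Put $b=\beta^-$ and $z_a=N_a^\rho+\log|S_n|$. Let $a<b$ be a grid point, and let $\Lambda_{a,b}$ be the function defined at the start of Section 3. For $0<\lambda<1$, the test that rejects when $\lambda(\ell(b)-\ell(a))>z_a-\Lambda_{a,b}(\lambda)$ has level at most $e^{-z_a}$. Also, $\mathbf P_b\{\ell(b)-\ell(a)\le z\}\le e^z$ for every $z$. By the Neyman–Pearson lemma and monotonicity,
$$-\log\mathbf P_\beta\{a\text{ is not rejected}\}\ge\frac{\Lambda_{a,b}(\lambda)-z_a}\lambda.\tag{17}$$

If $\check\beta_\rho\le\alpha$, then some grid point $a\le\alpha^+$ is not rejected. By a union bound and passage to subsequences, it suffices to estimate (17) along sequences $a=a_n\le\alpha^+$ converging to some $a_*\in[0,\alpha]$. Along such sequences, $z_a\sim N_a^\rho$.

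Take $k\asymp\max\{N_a^\rho,N_\beta\}$ with $N_\beta/k\to r$, and put $\lambda=\varepsilon k^{2a+1}/n$ for a fixed $\varepsilon>0$. Then $\lambda\log(1+n)\to0$. The summands of $\Lambda_{a,b}$ are nonnegative, so Fatou's lemma gives
$$\liminf\frac{\Lambda_{a,b}(\lambda)}k\ge\frac12\int\log\Bigl(1+\frac{\varepsilon u^{-(2a_*+1)}}{1+(r/u)^{2\beta+1}}\Bigr).\tag{18}$$
There are three cases.

1. Let $a_*=\alpha$ and $\rho(2\beta+1)>2\alpha+1$. Take $k=N_a^\rho/D$ and $\varepsilon=1$, so that $r=0$. The right-hand side of (18) is $pc/2=D+c/2$. Hence (17) is at least $(c/2-o(1))nk^{-2a}\ge(C(\alpha)-o(1))nN_\alpha^{-2\alpha\rho}$.

2. Let $a_*=\alpha$ and $\rho(2\beta+1)<2\alpha+1$. Take $k=N_\beta$, so that $r=1$ and $z_a=o(k)$. The right-hand side of (18), divided by $\varepsilon$, tends to $B(\alpha,\beta)$ as $\varepsilon\to0$. This gives the lower bound $(B(\alpha,\beta)-o(1))nN_\beta^{-2\alpha}$.

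3. Let $a_*<\alpha$. Take $\varepsilon=1$ and $k=T\max\{N_a^\rho,N_\beta\}$ with $T\ge1$, so that $r\le1$ along a subsequence. For a large constant $T$, (17) is at least a positive multiple of $nk^{-2a}$. The function $2a\max\{\rho/(2a+1),1/(2\beta+1)\}$ is strictly increasing in $a$. So this bound exceeds the required one by a power of $n$.

This proves the asymptotics of $U_n$.

Now fix $\eta>0$ and put $a'=\beta-\eta/\log n$. Apply (17) with $\lambda=1/2$ and Lemma 1 to all grid points $a\le(a')^+$. Together with the bound on overestimation, this shows that $a'\le\check\beta_\rho\le\beta$ outside an event of $\mathbf P_\beta$-probability $O(\exp(-n^\varepsilon))$ for some $\varepsilon>0$. In particular, $\check\beta_\rho$ is consistent.

Since $\widehat\theta(\beta)$ is the posterior mean, the excess risk equals $\mathbf E_\beta\|\widehat\theta(\check\beta_\rho)-\widehat\theta(\beta)\|^2$. By (13), up to $o(1/n)$ it is at most
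$$\frac1n\sum_i\frac{(g_i(\beta)-g_i(a'))^2}{g_i(\beta)}\le\frac1n\sum_i(h_i(a')-h_i(\beta))\sim\bigl(e^{2\eta/(2\beta+1)^2}-1\bigr)\frac{c(\beta)N_\beta}n .$$
It remains to let $\eta\to0$. △

## 3. AUXILIARY RESULTS

For $a<b$ and $0<\lambda<1$, put $d_i=(s_i(a)-s_i(b))/(1+s_i(b))\in[0,n]$ and
$$\Lambda_{a,b}(\lambda)=-\log\mathbf E_ae^{\lambda(\ell(b)-\ell(a))}=\frac12\sum_i\bigl[\log(1+\lambda d_i)-\lambda\log(1+d_i)\bigr].$$
Each summand vanishes at $d_i=0$ and is strictly increasing in $d_i$.

**Lemma 1.** *For every $\eta>0$ there is $\kappa_\eta>0$ such that $\Lambda_{a,b}(1/2)\ge\kappa_\eta N_a-1$ whenever $N_a\ge(1+\eta)N_b$. Under Condition S, for fixed $\beta,\eta>0$ there is $\kappa>0$ such that, for all large $n$,*
$$\mathbf P_\beta\{\widehat\beta>\beta+\eta/\log n\}\le e^{-\kappa N_\beta},\qquad\mathbf P_\beta\{N_{\widehat\beta}\ge x\}\le e^{-\kappa x}\quad\text{for all }x\ge3N_\beta.$$

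**Proof.** If $(1+\eta)^{-1/2}N_a\le i\le N_a$, then $s_i(a)\ge1$ and $s_i(b)\le(1+\eta)^{-1/2}$. For these $i$, the number $d_i$ is bounded below by a positive constant depending only on $\eta$. This gives the first statement.

By the Markov inequality, both $\mathbf P_a\{\ell(b)\ge\ell(a)\}$ and $\mathbf P_b\{\ell(a)\ge\ell(b)\}$ are at most $\exp\{-\Lambda_{a,b}(1/2)\}$. For the first probability in the lemma, compare each possible value of $\widehat\beta$ with $\beta^+$. For the second, compare it with $\beta^-$. Monotonicity, (4), and a union bound over $S_n$ complete the proof. △

Let $\gamma>0$, $p=2\gamma+1$, and $N=N_\gamma$. A *profile* is a positive continuous function $v$ on $[0,\infty)$ with $v(u)=1+O(u^{-p})$ as $u\to\infty$. Put
$$\Phi_v(\tau)=\int H_\tau(v-p),\qquad\Phi_v(0)=0.\tag{19}$$

**Lemma 2.** *Let $v$ be a profile, and let the $Y_i$ be independent $\mathcal N(0,v(i/N))$ under $\mathbf Q_n$. Put $m(b)=\sum_ih_i(b)v(i/N)-L(b)$. Then, under $\mathbf Q_n$,*
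$$\sup_{b>0}N_b^{-3/4}|2\ell(b)-m(b)|=O_P(1).\tag{20}$$
*If $N_{b_n}/N\to\tau$, then the following statements hold.*

1. *If $0<\tau<\infty$, then $m(b_n)/N\to\Phi_v(\tau)$.*
2. *If $\tau=0$, then $m(b_n)\le O(N_{b_n})$. If also $b_n$ is bounded and $v(0)<p$, then $\limsup m(b_n)/N_{b_n}<0$.*
3. *If $\tau=\infty$, then $\limsup m(b_n)/N_{b_n}<0$.*

**Proof.** Put $W=\sup_kk^{-3/4}\bigl|\sum_{i\le k}(Y_i^2-v(i/N))\bigr|$. Doob's inequality on dyadic ranges of $k$ shows that the second moment of $W$ is bounded in $n$. Since $h_i(b)$ decreases in $i$, summation by parts gives
$$|2\ell(b)-m(b)|\le W\sum_k(h_k(b)-h_{k+1}(b))k^{3/4}\le W\sum_k\min\{1,N_b/k\}\,k^{-1/4}\le6WN_b^{3/4}.$$
This proves (20).

In the first case $b_n\to\gamma$, and the statement follows from (7).

In the second case $b_n\ge\gamma$ for large $n$, so $m(b_n)\le c(\gamma)N_{b_n}\sup v$. Along a subsequence with $b_n\to b<\infty$, the ratio $m(b_n)/N_{b_n}$ tends to $c(b)(v(0)-2b-1)$. This limit is negative if $v(0)<p$.

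In the third case, note that $\log(1+s)-s/(1+s)$ is nonnegative and increasing. Therefore,
$$m(b)\le\sum_i|v(i/N)-1|-\Bigl(\log2-\frac12\Bigr)\lfloor N_b\rfloor,$$
and the sum on the right is $O(N)$. △

The next lemma is the reason why Theorem 1 is exact. The cheapest profile that defeats the best single competitor $t$ defeats all other competitors as well.

**Lemma 3.** *Let $p=2\beta+1$. The maximum in (9) is positive and is attained at some $(\lambda,t)$. The profile $v=1/(G+\lambda H_t)$ satisfies*
$$\frac12\int\psi(Gv)=A(\beta),\qquad v(0)\le p,\qquad\Phi_v(\tau)\le0\quad\text{for all }\tau>0.$$

**Proof.** We have $J(\lambda,1)>0$ for $0<\lambda<1$. By (11), $\lambda t<1$ wherever $J>0$. Next,
$$1+\lambda H_t/G\le(1+\lambda H_tu^{-p})(1+\lambda H_t),\qquad H_t\le\min\{1,(t/u)^p\}.$$
It follows that
$$J(\lambda,t)\le\int\log(1+\lambda H_tu^{-p})\le\mathrm{const}\cdot\min\{\lambda^{1/p},(\lambda t^p)^{1/(2p)}\}.$$
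On a set $\{J\ge J_0\}$ with $J_0>0$, both $\lambda$ and $\lambda t^p$ are thus bounded below, while $\lambda t<1$. Since $p>1$, this set is compact in $(0,\infty)^2$. Hence the maximum is attained.

By (7), the equations $\partial_\lambda J=\partial_tJ=0$ read
$$\int H_t(v-p)=0,\qquad\int H_tG_t(v-p)=0.\tag{21}$$
Since $Gv-1=-\lambda H_tv$, the first equation gives $\int\psi(Gv)=J(\lambda,t)$.

The sign of $v-p$ is that of a quadratic polynomial in $u^p$ with leading coefficient $1-p<0$. So $\{v\ge p\}$ is a bounded interval $[u_1,u_2]$, and $u_1<u_2$ by (21).

For any $\tau>0$, we have $H_\tau=H_tf(G_t)$, where
$$f(y)=\bigl(1-y+(t/\tau)^py\bigr)^{-1}$$
is convex on $[0,1]$. Let $l$ be the affine function that agrees with $f$ at $G_t(u_1)$ and $G_t(u_2)$. Then $(f(G_t)-l(G_t))(v-p)\le0$ everywhere. By (21),
$$\Phi_v(\tau)\le\int H_t\,l(G_t)(v-p)=0.$$
Finally, $\Phi_v(\tau)/\tau\to c(v(0)-p)$ as $\tau\to0$, so $v(0)\le p$. △

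**Lemma 4.** *Let $p=2\alpha+1$. The maximum in (10) is positive and is attained at a point $(\lambda,\mu)$ with $\sup_u(\lambda H+\mu HG)<1$. The profile $v=1/(1-\lambda H-\mu HG)$ satisfies*
$$\frac12\int\psi(v)=F(\alpha),\qquad\Phi_v'(1)\ge0,\qquad\Phi_v(\tau)\le\Phi_v(1)\quad\text{for }0\le\tau\le1.$$

**Proof.** The domain in (10) is compact, and $\widetilde J$ is upper semicontinuous by Fatou's lemma. So the maximum is attained. It is positive because $\partial_\lambda\widetilde J(0,0)=(p-1)c>0$.

Put $k=\lambda H+\mu HG$ at a maximizer, and suppose that $\sup k=1$. Then either $1-k=O(u^p)$ near zero, or $1-k$ has a double zero in $(0,\infty)$. In both cases $\int k/(1-k)=\infty$. The function $r\mapsto\widetilde J(r\lambda,r\mu)$ is continuous on $[0,1]$ by monotone convergence, and its derivative tends to $-\infty$ as $r\uparrow1$. This contradicts maximality.

The optimality conditions are therefore
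$$\int H(v-p)\ge0,\qquad\int HG(v-p)\ge0,\tag{22}$$
with equality in the first if $\lambda>0$ and in the second if $\mu>0$. They say that $\Phi_v(1)\ge0$ and $\Phi_v'(1)\ge0$. They also imply
$$\int(v-1)=\int kv=c(p\lambda+\mu),$$
whence $\int\psi(v)=\widetilde J(\lambda,\mu)$.

For $0<\tau<1$,
$$\Phi_v(1)-\Phi_v(\tau)=(1-\tau^p)\int Hf(G)(v-p),\qquad f(y)=\frac y{\tau^p+(1-\tau^p)y}.$$
As a function of $y=G(u)$, the quantity $1/v=1-\lambda(1-y)-\mu y(1-y)$ is convex. So $\{v\ge p\}$ corresponds to an interval $[y_1,y_2]$, and $y_1<y_2$ by (22).

The function $f$ is concave and increasing, with $f(0)=0$. Hence the affine function $l_0+l_1y$ that agrees with $f$ at $y_1$ and $y_2$ has $l_0,l_1\ge0$. Moreover, $(f(G)-l_0-l_1G)(v-p)\ge0$ everywhere. Now (22) gives $\Phi_v(1)\ge\Phi_v(\tau)$. △

*Remark 3.* The two conditions in (22) explain the change at $\alpha=1/2$ in Proposition 2. The second says that the likelihood does not fall as the smoothness decreases through $\alpha$. The first says that $\alpha$ does at least as well as the much smoother values. For $\alpha\le1/2$, the cheapest profile satisfying the second condition also satisfies the first. For $\alpha>1/2$, the first condition has a cost of its own.

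## REFERENCES

1. Belitser, E.N. and Enikeeva, F.N., Adaptive Filtering of a Random Signal in Gaussian White Noise, *Probl. Inf. Transm.*, 2008, vol. 44, no. 4, pp. 321–332.

2. Belitser, E. and Ghosal, S., Adaptive Bayesian Inference on the Mean of an Infinite-Dimensional Normal Distribution, *Ann. Statist.*, 2003, vol. 31, no. 2, pp. 536–559.

3. Belitser, E. and Enikeeva, F., Empirical Bayesian Test of the Smoothness, *Math. Methods Statist.*, 2008, vol. 17, no. 1, pp. 1–18.

4. Knapik, B.T., Szabó, B.T., van der Vaart, A.W., and van Zanten, J.H., Bayes Procedures for Adaptive Inference in Inverse Problems for the White Noise Model, *Probab. Theory Related Fields*, 2016, vol. 164, pp. 771–813.

5. Szabó, B., van der Vaart, A.W., and van Zanten, J.H., Frequentist Coverage of Adaptive Nonparametric Bayesian Credible Sets, *Ann. Statist.*, 2015, vol. 43, no. 4, pp. 1391–1428.

6. Rousseau, J. and Szabó, B., Asymptotic Behaviour of the Empirical Bayes Posteriors Associated to Maximum Marginal Likelihood Estimator, *Ann. Statist.*, 2017, vol. 45, no. 2, pp. 833–865.

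7. Babenko, A. and Belitser, E., Oracle Wiener Filtering of a Gaussian Signal, *Theory Stoch. Process.*, 2011, vol. 17 (33), no. 2, pp. 16–24.

8. Bahadur, R.R., On the Asymptotic Efficiency of Tests and Estimates, *Sankhyā*, 1960, vol. 22, pp. 229–252.

9. Kester, A.D.M. and Kallenberg, W.C.M., Large Deviations of Estimators, *Ann. Statist.*, 1986, vol. 14, no. 2, pp. 648–664.

10. Finesso, L., Liu, C.-C., and Narayan, P., The Optimal Error Exponent for Markov Order Estimation, *IEEE Trans. Inform. Theory*, 1996, vol. 42, no. 5, pp. 1488–1497.

11. Karlin, S. and Novikoff, A., Generalized Convex Inequalities, *Pacific J. Math.*, 1963, vol. 13, no. 4, pp. 1251–1279.

12. Hoeffding, W., Asymptotically Optimal Tests for Multinomial Distributions, *Ann. Math. Statist.*, 1965, vol. 36, no. 2, pp. 369–401.

13. Blahut, R.E., Hypothesis Testing and Information Theory, *IEEE Trans. Inform. Theory*, 1974, vol. 20, no. 4, pp. 405–417.

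14. Lepskii, O.V., A Problem of Adaptive Estimation in Gaussian White Noise, *Theory Probab. Appl.*, 1990, vol. 35, no. 3, pp. 454–466.
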